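# A margin-dependent lower bound for generalized discriminant analysis on undersampled problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Janardan, Park and Park bounded the pseudo-inverse criterion of discriminant analysis from below by a sum of squared generalized singular values, subject to a rank constraint. For undersampled data in general position, this bound is zero. We prove a stronger bound in terms of the *margin* of the transformation, which measures how robustly the rank constraint holds. The new bound holds for each eigenvalue of the criterion matrix, is attained for each eigenvalue at every feasible margin, and reduces to the earlier bound for small margins.

We also determine how nearly these eigenvalue bounds can be attained together. If the margin is relaxed by a factor $1+\epsilon$, their sum is achieved up to a factor $O(\min\{\delta,\log(1/\epsilon)\})$, where $\delta$ is the reduced dimension. This order is optimal, whereas regularized discriminant analysis can lose a factor of order $1/\epsilon$. Exact minimization at a given margin is a semidefinite program when all centroid directions are kept, and is NP-hard when a single one is dropped.

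**Keywords:** Dimension reduction, linear discriminant analysis, generalized singular value decomposition, trace minimization, S-lemma.

## 1 Introduction

In text, image and gene expression data, features often outnumber samples. The between-cluster and within-cluster scatter matrices $S_b=H_bH_b^T$ and $S_w=H_wH_w^T$ are then singular, and classical linear discriminant analysis (LDA) is not defined.

For such problems, Ye, Janardan, Park and Park [18] proposed to minimize

$$F_1(G)=\operatorname{trace}\big((G^TS_bG)^+\,G^TS_wG\big)\quad\text{subject to}\quad\operatorname{rank}(G^TH_b)=\delta. \tag{1}$$

Their main result [18, Theorem 3.2] is a lower bound on $F_1$, obtained from the generalized singular value decomposition (GSVD). Solutions of related criteria were later characterized in [17, 4]. The bound of [18] is attained, so any improvement must use more about $G$ than a rank. Its limitation is that the rank constraint is met even if the projected centroids are almost indistinguishable. For affinely independent samples, the bound is zero for every $\delta$.

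Trace minimization principles have since been extended from indefinite pencils [8] to singular pencils [11] and to two matrix pairs [12]. These principles impose one matrix equation on the unknown. A quantitative rank constraint adds a matrix inequality in a third quadratic form, which they do not cover. For a single vector, such a constraint is handled by the S-lemma [14]. A recent dual formula for an extreme eigenvalue under linear constraints is given in [16].

Separation of the centroids has also been studied directly. Null space LDA [3] and maximal data piling [1] maximize it among directions with no within-cluster scatter. Regularized LDA [6] and adaptive data piling [9] accept some scatter in return for more separation. The last work is the closest to ours in motivation. To our knowledge, none of these determines the best trade-off when separation is required in every direction of a reduced space.

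In this paper, we study this trade-off. Let $\Phi_\delta(\tau)$ be the minimum in (1) over transformations with margin at least $\tau$ (Section 3.2). The contributions are:

1. An explicit lower bound $\Psi_\delta(\tau)\le\Phi_\delta(\tau)$ that contains the bound of [18]. Each of its $\delta$ terms is the exact minimum of one eigenvalue of the criterion matrix (Theorem 3.1).
2. A converse with no dependence on the data dimension or the sample size: for $0<\epsilon<1$,
$$\Phi_\delta\big(\tau/(1+\epsilon)\big)\le\min\{\delta,\ 9(1+\ln(1/\epsilon))\}\,\Psi_\delta(\tau).$$
This is the principal technical result (Theorem 4.1).
3. Examples showing that this order is optimal and that regularized LDA does not achieve it (Propositions 5.1 and 5.2).
4. An exact min-max formula for $\Phi_\delta(\tau)$, and a proof that evaluating it is NP-hard for $\delta=\operatorname{rank}(H_b)-1$ (Proposition 3.1 and Theorem 6.1).

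Section 2 reviews the earlier bound. The new bound is derived in Section 3, and its converse in Section 4. Section 5 compares the methods, Section 6 treats complexity, and Section 7 concludes.

## 2 Discriminant analysis based on the GSVD

Let $a_1,\dots,a_n\in\mathbb R^m$ be partitioned into $k$ clusters, with sizes $n_i$, centroids $c^{(i)}$ and global centroid $c$. The columns of $H_b\in\mathbb R^{m\times k}$ are $\sqrt{n_i}(c^{(i)}-c)$. The columns of $H_w\in\mathbb R^{m\times n}$ are the differences between the points and their cluster centroids. Put $q=\operatorname{rank}(H_b)$, and fix $1\le\delta\le q$. We write "$P\succeq0$ on $\mathcal V$" if $g^TPg\ge0$ for all $g\in\mathcal V$, and $\|\cdot\|$ for the Euclidean and spectral norms.

The GSVD provides a nonsingular $X$ such that

$$X^TS_bX=\operatorname{diag}(\alpha_j^2),\qquad X^TS_wX=\operatorname{diag}(\beta_j^2).$$

Here $\alpha_j>0$ exactly for $j\le q$. The ratios $\beta_1/\alpha_1\le\dots\le\beta_q/\alpha_q$ vanish exactly for $j\le r$, where $r=\operatorname{rank}[H_b,H_w]-\operatorname{rank}(H_w)$. Theorem 3.2 of [18] states that $\operatorname{rank}(G^TH_b)=\delta$ implies

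$$F_1(G)\ge\sum_{i=1}^{\delta}(\beta_i/\alpha_i)^2. \tag{2}$$

Equality holds for the matrix $X_\delta$ of the first $\delta$ columns of $X$. For affinely independent points, $r=(n-1)-(n-k)=q$, so the right side of (2) vanishes.

For $\gamma\ge0$ and $i\le q$, let $\mu_i(\gamma)$ be the $i$th squared ratio for the pair $(S_b,S_w+\gamma I)$. Thus $\mu_i(0)=(\beta_i/\alpha_i)^2$. For $\gamma>0$, $1/\mu_i(\gamma)$ is the $i$th largest eigenvalue of the $k\times k$ matrix $H_b^T(S_w+\gamma I)^{-1}H_b$. We have

$$\mu_i(\gamma)=\min_{\substack{\dim\mathcal V=i\\ \mathcal V\cap\ker S_b=0}}\ \max_{0\ne g\in\mathcal V}\frac{g^T(S_w+\gamma I)g}{g^TS_bg}. \tag{3}$$

Indeed, in coordinates that diagonalize the pair, the first $i$ axes give this value, and every $\mathcal V$ contains a nonzero vector whose first $i-1$ coordinates vanish. In particular, $\mu_i$ is nondecreasing in $\gamma$.

## 3 Generalization of the lower bound

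The main tool is a lemma on two quadratic forms, proved in Section 3.1. The margin is defined in Section 3.2, and the bound is proved in Section 3.3.

### 3.1 Common nonnegative subspaces of two quadratic forms

For $d=1$, the following lemma is a form of Yuan's lemma [19]. Its complex version follows from the theorem of Li and Sze on higher rank numerical ranges [10]. We need the real version and prove it directly, without claiming the statement as new.

**Lemma 3.1** *Let $P,Q$ be real symmetric matrices such that $P+\gamma Q$ has at least $d$ nonnegative eigenvalues for every $\gamma>0$. Then there is a $d$-dimensional real subspace on which $P\succeq0$ and $Q\succeq0$.*

**Proof** Arbitrarily close to $P,Q$ there are nonsingular $P'\succ P$ and $Q'\succ Q$ such that $Q'^{-1}P'$ has distinct eigenvalues, since the excluded pairs lie in a proper algebraic set. By compactness of the set of $d$-dimensional subspaces, it suffices to treat such pairs. We drop the primes. Now $P+\gamma Q$ has at least $d$ positive eigenvalues for every $\gamma>0$.

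Eigenvectors $x,x'$ of $Q^{-1}P$ for different eigenvalues satisfy $x^TQx'=x^TPx'=0$. Since $Q$ is nonsingular, $x^TQx\ne0$. The real space therefore splits into blocks that are orthogonal for both forms: a line for each real eigenvalue, and a plane for each nonreal pair $\lambda,\bar\lambda$.

On a plane, write $g=cx+\bar c\bar x$ and $\omega=2c^2x^TQx$. Then $g^TQg=\operatorname{Re}\omega$ and $g^TPg=\operatorname{Re}(\lambda\omega)$, and this pair takes every value in $\mathbb R^2$. So the plane contains a vector on which both forms are positive, and one on which both are negative. It contributes exactly one positive eigenvalue to $P+\gamma Q$.

Let $p$ be the number of planes plus the number of lines on which both forms are positive. Lines on which both are negative contribute nothing. Each remaining line has a generator on which $(P,Q)$ takes the value $(a,-1)$ or $(-b,1)$, with $a,b>0$. Join a generator $x$ of the first kind to a generator $x'$ of the second kind if $b<a$. In that case, both forms are positive at $x+tx'$ for $1<t^2<a/b$.

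By König's theorem, this bipartite graph has a matching and a vertex cover of the same size $p'$. No edge joins two uncovered vertices, so some $\gamma>0$ satisfies $a\le\gamma\le b$ for all uncovered $a$ and $b$. At this $\gamma$, the uncovered lines contribute no positive eigenvalue. Hence $d\le p+p'$.

The $p$ blocks and the $p'$ matched pairs supply $p+p'$ vectors that are mutually orthogonal and positive for both forms. Any $d$ of them span the required subspace. ∎

### 3.2 The margin of a transformation

Let $G\in\mathbb R^{m\times\ell}$ satisfy $\operatorname{rank}(G^TH_b)=\delta$. Write $G^TS_bG=U\Lambda U^T$, where $U^TU=I_\delta$ and $\Lambda$ is positive diagonal, and put $Y=GU\Lambda^{-1/2}$. Then

$$Y^TS_bY=I_\delta,\qquad F_1(G)=\operatorname{trace}(Y^TS_wY).$$

Let $\theta_1(G)\le\dots\le\theta_\delta(G)$ be the eigenvalues of $Y^TS_wY$. Together with $\ell-\delta$ zeros, they are the eigenvalues of $(G^TS_bG)^+G^TS_wG$. Define the *margin* of $G$ by

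$$\tau(G)=\min_{0\neq g\in\operatorname{range}(Y)}\frac{g^TS_bg}{g^Tg}=\frac1{\|Y\|^2}>0.$$

If $G$ has orthonormal columns, $\sqrt{\tau(G)}$ is the smallest nonzero singular value of $G^TH_b$. It is then the norm of the smallest perturbation of $H_b$ that lowers the rank below $\delta$.

The numbers $\theta_i(G)$ and $\tau(G)$ depend only on $\mathcal V=\operatorname{range}(Y)$, and every $\delta$-dimensional $\mathcal V$ with $\mathcal V\cap\ker S_b=0$ occurs. So we also speak of the margin and the criterion of a subspace. The margin is at least $\tau$ if and only if $S_b-\tau I\succeq0$ on $\mathcal V$. Such a subspace exists exactly when $\tau$ is at most the $\delta$th largest eigenvalue of $S_b$. We call these $\tau>0$ *feasible*, and for them

$$\Phi_\delta(\tau)=\min\{\operatorname{trace}(Y^TS_wY):\ Y^TS_bY=I_\delta,\ Y^TY\preceq\tau^{-1}I_\delta\}. \tag{4}$$

### 3.3 Lower bound on the $F_1$ measure

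Define

$$\nu_i(\tau)=\sup_{\gamma\ge0}\Big(\mu_i(\gamma)-\frac\gamma\tau\Big),\qquad\Psi_\delta(\tau)=\sum_{i=1}^\delta\nu_i(\tau).$$

Clearly $\nu_1\le\dots\le\nu_\delta$, and the choice $\gamma=0$ shows that $\nu_i(\tau)\ge(\beta_i/\alpha_i)^2$.

We need one more lemma, a standard extension property.

**Lemma 3.2** *Let $C\succeq0$ on $\mathcal V$ and on $\mathcal T$, where $\dim\mathcal V=i\le\delta=\dim\mathcal T$. Then $\mathcal V$ lies in a $\delta$-dimensional subspace on which $C\succeq0$.*

**Proof** Let $\mathcal T'=\{g\in\mathcal T:g^TC\mathcal V=0\}$ and $\kappa=\dim(\mathcal V\cap\mathcal T')$. Then $C\succeq0$ on $\mathcal V+\mathcal T'$. A vector $g\in\mathcal V\cap\mathcal T'$ has $g^TCg=0$, and hence $g^TC\mathcal T=0$, because $C\succeq0$ on $\mathcal T$. So $\mathcal T'$ is cut out of $\mathcal T$ by at most $i-\kappa$ equations. Thus $\dim(\mathcal V+\mathcal T')\ge i+(\delta-i+\kappa)-\kappa=\delta$. ∎

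**Theorem 3.1** *Let $\tau$ be feasible and $\ell\ge\delta$. For each $i=1,\dots,\delta$,*

$$\min\{\theta_i(G):\ G\in\mathbb R^{m\times\ell},\ \operatorname{rank}(G^TH_b)=\delta,\ \tau(G)\ge\tau\}=\nu_i(\tau).$$

*Consequently, every $G$ with $\operatorname{rank}(G^TH_b)=\delta$ satisfies*

$$F_1(G)\ \ge\ \sum_{i=1}^\delta\ \sup_{\gamma\ge0}\Big(\mu_i(\gamma)-\frac{\gamma}{\tau(G)}\Big)\ \ge\ \sum_{i=1}^\delta\Big(\frac{\beta_i}{\alpha_i}\Big)^2.$$

**Proof** If $\tau(G)\ge\tau$, then $Y^T(S_w+\gamma I)Y\preceq Y^TS_wY+(\gamma/\tau)I$. Apply (3) to the image under $Y$ of the span of the first $i$ eigenvectors of $Y^TS_wY$. This gives $\mu_i(\gamma)\le\theta_i(G)+\gamma/\tau$ for all $\gamma$. Hence $\nu_i(\tau)\le\theta_i(G)$, and in particular $\nu_i=\nu_i(\tau)$ is finite.

Conversely, $\mu_i(\gamma)\le\nu_i+\gamma/\tau$ for every $\gamma>0$. By (3), the matrix

$$(\nu_i+\gamma/\tau)S_b-(S_w+\gamma I)=(\nu_iS_b-S_w)+\gamma(S_b/\tau-I)$$

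has at least $i$ nonnegative eigenvalues. Lemma 3.1 gives an $i$-dimensional subspace $\mathcal V_i$ such that

$$S_b-\tau I\succeq0\quad\text{and}\quad\nu_iS_b-S_w\succeq0\quad\text{on }\mathcal V_i. \tag{5}$$

Since $\tau$ is feasible, Lemma 3.2 extends $\mathcal V_i$ to a $\delta$-dimensional subspace with margin at least $\tau$. Let $G$ consist of a basis of it and $\ell-\delta$ zero columns. Then $\theta_i(G)\le\nu_i$ by the Courant–Fischer theorem. ∎

**Corollary 3.1** *For feasible $\tau$, we have $\Psi_\delta(\tau)\le\Phi_\delta(\tau)\le\delta\,\Psi_\delta(\tau)$. Moreover, $\Psi_\delta(\tau)>0$ if and only if $\tau$ exceeds the $\delta$th largest eigenvalue of $\Pi S_b\Pi$, where $\Pi$ is the orthogonal projector onto $\ker S_w$.*

**Proof** The subspace $\mathcal V_\delta$ has $F_1\le\delta\nu_\delta$. By Theorem 3.1, $\nu_\delta=0$ exactly when $\ker S_w$ contains a $\delta$-dimensional subspace with margin at least $\tau$. Now apply the Courant–Fischer theorem. ∎

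**Remark 3.1** Since $\theta_i(X_\delta)=(\beta_i/\alpha_i)^2$, the new bound equals (2) for $\tau\le\tau(X_\delta)$. Unlike (2), it is positive whenever $\Phi_\delta(\tau)$ is.

There is also an exact, but less explicit, formula. It resembles Wielandt's min-max principle [2] and follows from convex duality. Fix $Z\in\mathbb R^{q\times m}$ with $Z^TZ=S_b$, and let

$$\varphi_\tau(u)=\min\{g^TS_wg:\ Zg=u,\ \|g\|^2\le1/\tau\},\qquad\min\emptyset=\infty.$$

**Proposition 3.1** *For feasible $\tau$,*

$$\Phi_\delta(\tau)=\min_{\mathcal W}\ \sup_{u_1,\dots,u_\delta}\ \sum_{i=1}^\delta\varphi_\tau(u_i),$$

*where $\mathcal W$ ranges over the $\delta$-dimensional subspaces of $\mathbb R^q$, and $u_1,\dots,u_\delta$ over the orthonormal bases of $\mathcal W$. For $\delta=q$, this is the value of the semidefinite program $\min\{\|H_w^TY\|_F^2:ZY=I,\ \|Y\|\le\tau^{-1/2}\}$.*

**Proof** In (4), $U=ZY$ has orthonormal columns, and $Y$ may be multiplied on the right by any orthogonal matrix. So we may fix one orthonormal basis $U$ for each $\mathcal W$, which proves the last statement. Let $v$ be the minimum in (4) with $ZY=U$, and let $v'$ be the supremum for $\mathcal W$.

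For orthogonal $O$, the columns of $YO$ are admissible for $\varphi_\tau$ at the columns of $UO$. Hence $v\ge v'$.

Suppose $v'<\infty$. Put $\mathcal K=\{Y:ZY=U,\ \|Y\|_F^2\le\delta/\tau\}$ and

$$\mathcal L(Y,\Gamma)=\operatorname{trace}(Y^TS_wY)+\operatorname{trace}\big(\Gamma(Y^TY-I/\tau)\big).$$

Given $\Gamma\succeq0$, choose an orthogonal $O$ with $O^T\Gamma O$ diagonal. Let the columns of $YO$ be minimizers for $\varphi_\tau$ at the columns of $UO$. Then $Y\in\mathcal K$ and $\mathcal L(Y,\Gamma)\le v'$. The set $\mathcal K$ is compact and convex, and $\mathcal L$ is continuous, convex in $Y$ and affine in $\Gamma$. The minimax theorem [15] gives $v=\min_{\mathcal K}\sup_{\Gamma\succeq0}\mathcal L=\sup_{\Gamma\succeq0}\min_{\mathcal K}\mathcal L\le v'$. ∎

## 4 Approximate attainment of the bound

The subspaces $\mathcal V_i$ need not be nested, and Section 5 shows that the factor $\delta$ in Corollary 3.1 cannot be lowered. A slight relaxation of the margin, however, removes the dependence on $\delta$.

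We need two lemmas. The first uses the eigenvectors of an indefinite pencil, as in [8, 11]. By itself it gives the factor $1+1/\epsilon$.

**Lemma 4.1** *For feasible $\tau$ and $0<t<1$, there is a $\delta$-dimensional subspace with margin at least $t\tau$ and with $\theta_i\le\nu_i(\tau)/(1-t)$ for all $i\le\delta$.*

**Proof** Let $\eta>0$ and $C=S_b-t\tau I$. Let $x_1,x_2,\dots$ be an $(S_w+\eta I)$-orthogonal basis of solutions of $Cx=\omega(S_w+\eta I)x$, with $\omega_1\ge\omega_2\ge\cdots$. By (5), on $\mathcal V_i$ we have $C\succeq(1-t)S_b$ and $S_w+\eta I\preceq(\nu_i+\eta/\tau)S_b$. Hence $\omega_i\ge(1-t)/(\nu_i+\eta/\tau)>0$.

On the span of $x_1,\dots,x_i$ we have $S_b\succeq C\succeq\omega_i(S_w+\eta I)$. So the span of $x_1,\dots,x_\delta$ has margin at least $t\tau$, and $\theta_i\le1/\omega_i$ for every $i$. Let $\eta\to0$ and use compactness of the feasible set in (4). ∎

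Dividing the data by $\sqrt\tau$ leaves $F_1$ and every $\theta_i$ unchanged, and divides all margins by $\tau$. We may therefore take $\tau=1$ in the proofs that follow.

Describe $g\in\mathbb R^m$ by $u=Zg$ and by orthonormal coordinates $y$ of its component in $\ker S_b$. There are matrices $B,J$ and a symmetric matrix $Q$ such that, with $C_\epsilon=(1+\epsilon)S_b-I$,

$$H_w^Tg=Bu+Jy,\qquad g^TC_\epsilon g=u^T(Q+\epsilon I)u-\|y\|^2.$$

A subspace has margin at least $1/(1+\epsilon)$ exactly when $C_\epsilon\succeq0$ on it. For fixed $\epsilon$ and for $\gamma>0$, define the matrix of order $n+q$

$$M(\gamma)=\begin{pmatrix}\gamma^{-1}JJ^T&B\\B^T&\gamma(Q+\epsilon I)\end{pmatrix}.$$

The parameter $\gamma$ acts like the scalings used for structured singular values [5]. Let $\operatorname{neg}(\cdot)$ denote the number of negative eigenvalues.

**Lemma 4.2** *Let $D=\operatorname{diag}(D_1,D_2)$ be positive definite, with blocks of orders $n$ and $q$. Then*

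$$R(D,\gamma)=Z^TD_2Z-H_wD_1^{-1}H_w^T+\gamma C_\epsilon$$

*has exactly $q-\operatorname{neg}(M(\gamma)+D)$ nonnegative eigenvalues.*

**Proof** The quadratic form of $R(D,\gamma)$ is

$$u^T\big(D_2+\gamma(Q+\epsilon I)\big)u-\gamma\|y\|^2-(Bu+Jy)^TD_1^{-1}(Bu+Jy).$$

It is negative definite in $y$. Eliminating $y$ leaves the $q\times q$ Schur complement

$$D_2+\gamma(Q+\epsilon I)-B^T(D_1+\gamma^{-1}JJ^T)^{-1}B.$$

This is also the Schur complement of the positive definite upper left block of $M(\gamma)+D$. The claim follows from Sylvester's law of inertia. ∎

The plan is to remove the surplus negative eigenvalues at each point of a geometric grid of values of $\gamma$. The corrections are merged into a single $D$, and Lemma 3.1 then yields the subspace. They are merged so that their squared norms add, as the truncation errors do in the tensor-train SVD [13].

**Theorem 4.1** *For feasible $\tau$ and $0<\epsilon<1$,*

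$$\Phi_\delta\Big(\frac{\tau}{1+\epsilon}\Big)\le e\Big(\sqrt2+\sqrt{\ln(1/\epsilon)}\Big)^2\,\Psi_\delta(\tau).$$

*Moreover, the left side is at most $\min\{\delta,\,9(1+\ln(1/\epsilon))\}\,\Psi_\delta(\tau)$.*

**Proof** Take $\tau=1$, and write $\nu_i=\nu_i(1)$ and $\Psi=\Psi_\delta(1)$.

*Step 1: an initial correction.* Lemma 4.1 with $t=1/2$ gives $Y_0$ such that $Y_0^TS_bY_0=I_\delta$, $\|H_w^TY_0\|_F^2\le2\Psi$, and $C_1\succeq0$ on its range. Put $E=H_w^TY_0(ZY_0)^T$. Then $\|E\|_F^2\le2\Psi$, and $H_w^Tg=EZg$ on the range of $Y_0$. Define

$$D^0=\operatorname{diag}\big((EE^T)^{1/2},(E^TE)^{1/2}\big),\qquad N(\gamma)=M(\gamma)+D^0.$$

Note that $\|D^0\|_F^2\le4\Psi$.

The upper left $n\times n$ block of $N(\gamma)$ is positive semidefinite, so $\operatorname{neg}N(\gamma)\le q$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $N(\gamma)$, and put

$$d_i(\gamma)=\max\{0,-\lambda_{q+1-i}\},\qquad i=1,\dots,\delta.$$

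*Step 2: two estimates.* We claim that

$$d_i(\gamma)\big(d_i(\gamma)+\gamma\epsilon\big)\le\nu_i,\qquad d_i(\gamma)\le\gamma(1-\epsilon). \tag{6}$$

Let $\lambda>0$ satisfy $\lambda(\lambda+\gamma\epsilon)\ge\nu_i$. By (5),

$$\lambda R(\lambda I,\gamma)=\lambda(\lambda+\gamma\epsilon)S_b-S_w+\lambda\gamma C_0\succeq0\quad\text{on }\mathcal V_i.$$

Lemma 4.2 and $D^0\succeq0$ give $\operatorname{neg}(N(\gamma)+\lambda I)\le q-i$. Thus $d_i(\gamma)\le\lambda$, which proves the first estimate.

Next let $\lambda=\gamma(1-\epsilon)$, so that $\lambda S_b+\gamma C_\epsilon=\gamma C_1$. For $g$ in the range of $Y_0$ and $u=Zg$,

$$g^TR(D^0+\lambda I,\gamma)g=u^T\Big((E^TE)^{1/2}-E^T\big((EE^T)^{1/2}+\lambda I\big)^{-1}E\Big)u+\gamma g^TC_1g.$$

This is nonnegative, since $\sigma\ge\sigma^2/(\sigma+\lambda)$ for each singular value $\sigma$ of $E$. Lemma 4.2 gives $\operatorname{neg}(N(\gamma)+\lambda I)\le q-\delta$, which proves the second estimate.

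*Step 3: choice of the grid.* The substitution $a=\lambda\gamma$, $b=\lambda/\gamma$ has $da\,db=(2\lambda/\gamma)\,d\lambda\,d\gamma$. By (6), it maps the region $0<\lambda<d_i(\gamma)$ into the region $a(b+\epsilon)\le\nu_i$, $b\le1-\epsilon$ of the positive quadrant. Therefore

$$\int_0^\infty d_i(\gamma)^2\,\frac{d\gamma}{\gamma}\le\int_0^{1-\epsilon}\frac{\nu_i\,db}{b+\epsilon}=\nu_i\ln(1/\epsilon).$$

Averaging over $x\in[0,1)$, we find a grid $\gamma_j=e^{j+x}$, $j\in\mathbb Z$, with

$$\sum_j\sum_{i=1}^\delta d_i(\gamma_j)^2\le\Psi\ln(1/\epsilon). \tag{7}$$

*Step 4: merging the corrections.* Let $\Delta_j=\sum_{i=1}^\delta d_i(\gamma_j)z_iz_i^T$, where the $z_i$ are orthonormal eigenvectors of $N(\gamma_j)$ for the eigenvalues $\lambda_{q+1-i}$. Then

$$\operatorname{neg}(N(\gamma_j)+\Delta_j)\le q-\delta.$$

By (7), the series $\Omega=\sum_j\Delta_j^2$ converges, and $\operatorname{trace}\Omega\le\Psi\ln(1/\epsilon)$. Let $\Omega_1,\Omega_2$ be its diagonal blocks, and put $D'=\operatorname{diag}(2\Omega_1,2\Omega_2)^{1/2}$.

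The matrix $D'^2-\Omega$ is $\Omega$ with the signs of the off-diagonal blocks reversed, so it is positive semidefinite. Hence $\Delta_j^2\preceq D'^2$. The square root is operator monotone [2], so $\Delta_j\preceq D'$ for every $j$. Also, $\|D'\|_F^2\le2\Psi\ln(1/\epsilon)$.

For $\eta>0$, set

$$D=\operatorname{diag}(D_1,D_2)=\sqrt e\,(D^0+D')+\eta I.$$

Any $\gamma>0$ can be written as $c\gamma_j$ with $e^{-1/2}\le c\le e^{1/2}$. Congruence by $\operatorname{diag}(c^{1/2}I,c^{-1/2}I)$ takes $M(\gamma)+D$ to

$$M(\gamma_j)+\operatorname{diag}(cD_1,c^{-1}D_2)\succeq M(\gamma_j)+D^0+D'\succeq N(\gamma_j)+\Delta_j.$$

Thus $\operatorname{neg}(M(\gamma)+D)\le q-\delta$ for all $\gamma>0$.

*Step 5: the subspace.* By Lemma 4.2, $R(D,\gamma)$ has at least $\delta$ nonnegative eigenvalues for every $\gamma>0$. Lemma 3.1 gives a $\delta$-dimensional subspace on which

$$C_\epsilon\succeq0\qquad\text{and}\qquad H_wD_1^{-1}H_w^T\preceq Z^TD_2Z.$$

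Its margin is at least $1/(1+\epsilon)$. Choose a basis $Y$ such that $U=ZY$ has orthonormal columns, and put $V=D_1^{-1/2}H_w^TY$. Then $V^TV\preceq U^TD_2U$, and so

$$F_1(Y)=\operatorname{trace}(D_1VV^T)\le\|D_1\|_F\|V^TV\|_F\le\|D_1\|_F\|D_2\|_F\le\tfrac12\|D\|_F^2.$$

Letting $\eta\to0$ gives

$$\Phi_\delta\big(1/(1+\epsilon)\big)\le\frac e2\Big(\sqrt{4\Psi}+\sqrt{2\Psi\ln(1/\epsilon)}\Big)^2,$$

which is the first claim. The second follows from $(\sqrt2+\sqrt s)^2\le3(1+s)$, from $3e<9$, and from Corollary 3.1. ∎

## 5 Comparison between different methods

We specify examples by their scatter matrices. Any pair $S_b=\sum_{j\le q}h_jh_j^T$, $S_w=\sum_{j\le q}p_jp_j^T$ comes from data: take the $2q$ clusters

$$\{(\sigma h_j+p_j)/2,\ (\sigma h_j-p_j)/2\},\qquad j\le q,\quad\sigma=\pm1. \tag{8}$$

Appending zero features makes these data undersampled. It changes neither (3) nor (4), because deleting the new coordinates of a vector preserves both scatter forms and does not increase its length.

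In this section, $\delta=q$ and $\tau=1$. Given $0<\rho_j<1$, write the $2q$ coordinates of $g$ as $\sqrt{1-\rho_j^2}\,u_j$ and $y_j$, and let

$$g^TS_bg=\sum_ju_j^2,\qquad g^TS_wg=\sum_j(b_ju_j+l_jy_j)^2,\qquad l_j>0.$$

The bound (2) is zero for all these examples, and

$$g^TC_\epsilon g=\sum_j\big((\rho_j^2+\epsilon)u_j^2-y_j^2\big).$$

For fixed $u$, the form $g^T(S_w+\gamma I)g$ is minimized at

$$y_j=-\frac{b_jl_j}{l_j^2+\gamma}\,u_j. \tag{9}$$

Hence the numbers $\mu_i(\gamma)-\gamma$ are the numbers $\gamma b_j^2/(l_j^2+\gamma)-\gamma\rho_j^2$, arranged in increasing order.

**Proposition 5.1** *For every $\delta$, the factor $\delta$ in Corollary 3.1 is best possible. For every $\delta$, there are also data with $\Psi_\delta(1)>0$ such that, for all $0<\epsilon<1$,*

$$\Phi_\delta\big(1/(1+\epsilon)\big)\ge\tfrac16\min\{\delta,\lfloor\log_{10}(1/\epsilon)\rfloor\}\,\Psi_\delta(1).$$

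**Proof** Let $T>1$, $\rho_j^2=T^{-j}$, $l_j=1/\rho_j$ and $b_j=2$. The numbers $\mu_i(\gamma)-\gamma$ are the values $h(\gamma T^{-j})$, where $h(x)=x(3-x)/(1+x)$. We have $h(x)\le h(1)=1$ and $h(x)\le3x$, while $h(x)\le0$ for $x\ge3$. So the $p$th largest value is at most $\min\{1,9T^{1-p}\}$, for every $\gamma$. Hence

$$1\le\Psi_\delta(1)\le1+9/(T-1).$$

A subspace with margin at least $1/(1+\epsilon)$, where $\epsilon\ge0$, is a graph $y=Ku$ with $K_{jj}^2\le\rho_j^2+\epsilon$. Its criterion is

$$\|2I+\operatorname{diag}(l_j)K\|_F^2\ge\sum_{j=1}^\delta\max\big\{0,\,2-\sqrt{1+\epsilon T^j}\big\}^2.$$

For $\epsilon=0$ the sum is $\delta$, and $T\to\infty$ proves the first claim. For $T=10$ we have $\Psi_\delta(1)\le2$, and each term with $j\le\log_{10}(1/\epsilon)$ is at least $(2-\sqrt2)^2>1/3$. ∎

Regularized LDA with parameter $\gamma>0$ uses the range of $(S_w+\gamma I)^{-1}H_b$. In our examples this is the graph (9). Although $\Psi_\delta$ is computed from the regularized eigenvalues, no single $\gamma$ need come close to it.

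**Proposition 5.2** *For every $0<\epsilon<1$, there are data with $q=\delta=2$ and $\Psi_2(1)\le\Phi_2(1)\le1$ such that every regularized LDA solution with margin at least $1/(1+\epsilon)$ has $F_1>1/(47\epsilon)$.*

**Proof** Take $\rho_1=1/2$, $\rho_2=\sqrt\epsilon$, $l_1=l_2=\epsilon^{-1/2}$, $b_1=l_1/2$ and $b_2=2$. The graph $y_j=-\rho_ju_j$ has margin $1$ and $F_1=1$.

Put $x=\gamma\epsilon$. For the graph (9), the margin condition in the second coordinate requires $4\epsilon/(1+x)^2\le2\epsilon$, that is, $1+x\ge\sqrt2$. The first coordinate then contributes

$$\frac1{4\epsilon}\Big(\frac x{1+x}\Big)^2\ge\frac{(1-2^{-1/2})^2}{4\epsilon}>\frac1{47\epsilon}$$

to $F_1$. ∎

Table 1 collects these results.

| Method | Margin at least | Worst-case ratio $F_1/\Psi_\delta(\tau)$ |
|---|---|---|
| Exact minimizer of (4) | $\tau$ | supremum $\delta$ |
| Regularized LDA, best $\gamma$ | $\tau/(1+\epsilon)$ | more than $1/(47\epsilon)$ |
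| Indefinite pencil (Lemma 4.1) | $\tau/(1+\epsilon)$ | at most $1+1/\epsilon$ |
| Theorem 4.1 | $\tau/(1+\epsilon)$ | of order $\min\{\delta,\ln(1/\epsilon)\}$ |

Table 1: Comparison of the guarantees, for $\epsilon\le1/10$

## 6 Complexity of the exact problem

The algorithm of [18] takes $\delta=q$. For this choice, (4) is a semidefinite program by Proposition 3.1. We now show that an efficiently computable exact formula cannot be expected for all $\delta$.

**Theorem 6.1** *Given rational clustered data and a rational $\Theta$, it is NP-hard to decide whether $\Phi_{q-1}(1)\le\Theta$.*

**Proof** We reduce from the NP-complete problem of deciding whether a graph has a cut with at least $\kappa\ge1$ edges [7]. Let the vertices be $1,\dots,q$, with $q\ge2$, and let $\mathcal E$ be the edge set.

*Construction.* Put

$$d_i=(10q)^{2i},\quad D=\operatorname{diag}(d_i),\quad w_{ij}=\frac{2d_id_j}{d_i^2+d_j^2},\quad W=(w_{ij}),\quad c_i=\sum_jw_{ij}.$$

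Then $w_{ii}=1$ and $0\le c_i-1\le4/(100q^2-1)\le1/(20q^2)$, so $W\succeq I/2$. Let

$$w=\min w_{ij},\qquad\zeta=1/(10q^2),\qquad\xi=w^2\zeta^3.$$

Define a symmetric matrix $A$ by $A_{ii}=c_i$, by $A_{ij}=-\xi/w_{ij}$ on edges, and by zero elsewhere. For symmetric $N$ with diagonal $z$, expanding the squares gives

$$f(N):=\sum_{i,j}w_{ij}(A_{ij}-N_{ij})^2=f_0+f_1(N)+4\xi\sum_{\{i,j\}\in\mathcal E}N_{ij}, \tag{10}$$

where

$$f_0=\sum_ic_i(c_i-1)+2\xi^2\sum_{\{i,j\}\in\mathcal E}w_{ij}^{-1}<\tfrac12,$$

$$f_1(N)=(z-\mathbf 1)^TW(z-\mathbf 1)+\sum_{i\ne j}w_{ij}(N_{ij}^2-z_iz_j).$$

Set $\Theta=f_0+4\xi(|\mathcal E|-2\kappa+1)$, which is less than $1$.

Let $B=D^{-1/2}AD^{-1/2}$. The absolute row sums of $A$ show that $\|B\|\le2$. Put $\chi=\xi/\operatorname{trace}D$ and $\eta=\chi/16$. Write $g\in\mathbb R^{2q}$ as $(u+\eta y,\ \eta y)$, and define

$$g^TS_bg=\|u\|^2,\qquad g^TS_wg=\|D(Bu-y)\|^2.$$

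By (8), these forms come from rational data of polynomial size, and $\operatorname{rank}S_b=q$.

A $(q-1)$-dimensional subspace meeting $\ker S_b$ trivially is given by $y=(B-K)u$, $u\in\mathcal W$, for a hyperplane $\mathcal W$ and a $q\times q$ matrix $K$. Its criterion is $\|DK\Pi_{\mathcal W}\|_F^2$, where $\Pi_{\mathcal W}$ is the orthogonal projector onto $\mathcal W$. Its margin is at least $1$ exactly when

$$u^T(B-K)u+\eta\|(B-K)u\|^2\le0\quad\text{for all }u\in\mathcal W. \tag{11}$$

The choice $K=B$ shows that $\tau=1$ is feasible.

Put $N(K)=A-\frac12D^{1/2}(K+K^T)D^{1/2}$. The Cauchy–Schwarz inequality gives

$$d_i^2K_{ij}^2+d_j^2K_{ji}^2\ge\frac{d_i^2d_j^2}{d_i^2+d_j^2}(K_{ij}+K_{ji})^2,$$

and equality is possible for any prescribed value of $K_{ij}+K_{ji}$. Hence $\|DK\|_F^2\ge f(N(K))$, and every symmetric $N$ equals $N(K)$ for some $K$ that attains equality.

*A large cut gives a small criterion.* Let $s\in\{\pm1\}^q$ cut at least $\kappa$ edges. By (10), $f(ss^T)\le\Theta-4\xi$. Choose $K_0$ with $N(K_0)=ss^T$ and $\|DK_0\|_F^2=f(ss^T)<1$. Let

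$$K=K_0+\chi I,\qquad\mathcal W=\{u:s^TD^{-1/2}u=0\}.$$

On $\mathcal W$ we have $u^T(B-K)u=-\chi\|u\|^2$. Since $\|B-K\|\le4$, condition (11) holds. The criterion is at most $(\|DK_0\|_F+\xi)^2\le f(ss^T)+3\xi\le\Theta$.

*A small criterion gives a large cut.* Suppose that (11) holds and the criterion is at most $\Theta$. We may assume $K=K\Pi_{\mathcal W}$, so that $N=N(K)$ satisfies $f(N)\le\Theta<1$. It follows that $z_i>0$, and that $|N_{ij}|\le2/w$ for $i\neq j$.

By (11), $N$ is negative semidefinite on a hyperplane. So each principal submatrix of $N$ has at most one positive eigenvalue. The submatrices of order two give $N_{ij}^2\ge z_iz_j$, so all terms of $f_1(N)$ are nonnegative. From (10),

$$f_1(N)\le4\xi|\mathcal E|(1+2/w)\le6q^2\xi/w\le w\zeta^2.$$

Therefore $|z_i-1|\le2\zeta$ and $0\le N_{ij}^2-z_iz_j\le\zeta^2$. Each entry $N_{ij}$ is thus within $5\zeta$ of its sign $\sigma_{ij}$.

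Put $s_i=\sigma_{1i}$. If $\sigma_{ij}\ne s_is_j$, the sign matrix on the indices $1,i,j$ has eigenvalues $2,2,-1$. The corresponding submatrix of $N$ differs from it by at most $15\zeta<2$ in norm, so it has two positive eigenvalues. This is impossible, and hence $\sigma_{ij}=s_is_j$ for all $i,j$.

If $s$ cuts $\kappa'$ edges, (10) now gives

$$|\mathcal E|-2\kappa'-5\zeta|\mathcal E|\le|\mathcal E|-2\kappa+1.$$

Since $5\zeta|\mathcal E|\le1/4$, we conclude that $\kappa'\ge\kappa$. ∎

## 7 Conclusions

The lower bound of [18] is the small-margin case of a bound that remains informative on undersampled data. Each term of the new bound is the exact minimum of one eigenvalue of the criterion matrix. After the margin is relaxed by a factor $1+\epsilon$, the whole bound is attained up to a factor of order $\min\{\delta,\ln(1/\epsilon)\}$, and no smaller order is possible. Computing the exact minimum is a convex problem for $\delta=\operatorname{rank}(H_b)$, and is NP-hard one dimension lower.

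The best constant in front of the logarithm remains open. Our results concern the criterion on the given sample, and we have not studied the effect of the margin on misclassification rates.
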